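# Sinusoidal Comparison Theorem for Learnable and Fixed Frequencies

Claude

*Autonomous unpublished manuscript*

## Abstract

A sinusoidal network differs from a Fourier series in that its frequencies are learned. Gleyzer, Nguyen, Ramakrishnan and Reinhardt [1] studied universal approximation by sinusoidal Kolmogorov-Arnold networks and observed numerically that these networks beat fixed-frequency Fourier series. Universality cannot explain this observation, because both families are universal.

We determine how large the advantage of learnable frequencies can be for sums of sinusoids in several variables. On any convex body, a sum of $N$ sinusoids with arbitrary frequencies and amplitudes can be replaced, up to logarithmic factors, by $N^2$ terms of a fixed Fourier series. The exponent $2$ does not depend on the dimension. It is optimal on the ball in every dimension $d\ge2$, whatever the period of the series and however its terms are selected. On the cube we prove the lower bound $N^{5/4}$. Consequently, learning the frequencies can at most double the order of convergence of a function, and for an explicit square-root function it exactly doubles it.

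## 1. Introduction

There are two classical ways to write a function as a sum of waves. Fourier fixed the frequencies in advance and computed the amplitudes. Prony, in 1795, treated the exponents as unknowns too. The first approach leads to linear algebra and the second to a nonconvex problem, so it is natural to ask what the extra difficulty buys.

The question returned with neural networks. Jones [2] and Barron [3] obtained dimension-independent rates from superpositions of plane waves, and Siegel and Xu [4] found optimal rates for cosine networks with bounded coefficients on spectral Barron classes. Sine activations later became a practical tool [5], and were combined with the Kolmogorov-Arnold architecture of Liu et al. [6]. Gleyzer et al. [1] analyzed the resulting model, which has learnable frequencies and prescribed phases, and compared it experimentally with truncated Fourier series.

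A fair comparison should allow the Fourier series to keep its best terms [7] and to have a period longer than the domain [8]. We therefore write $e_z(x)=e^{iz\cdot x}$ and compare

$$
\Sigma_N=\Big\{\sum_{k=1}^N c_ke_{\lambda_k}:\ \lambda_k\in\mathbb R^d\Big\}
\qquad\text{with}\qquad
\Sigma_M^h=\Big\{\sum_{k=1}^M c_ke_{\gamma_k}:\ \gamma_k\in h\mathbb Z^d\Big\},
$$

where the amplitudes $c_k\in\mathbb C$ are unrestricted. For real targets, using real sinusoids changes the number of terms by at most a factor of two. So does prescribing the phases as in [1], since two sinusoids with equal frequencies and different phases modulo $\pi$ span the sine and the cosine.

When the amplitudes are moderate, each frequency can be replaced by a few nearby grid points. The difficulty comes from large amplitudes that cancel. This is the regime used in [1], where bounded frequencies are made to imitate polynomials of high degree.

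In one variable, Chen, Kane, Price and Song [9] showed that $N$ frequencies in a bounded band can be replaced, at fixed relative accuracy, by a polynomial of degree $O(N^3\log N)$. Later work developed frequency rounding [10, 11] and optimal extrapolation bounds [12]. Applying any such univariate result in each coordinate produces a product grid, in general with at least $N^d$ points. To our knowledge, neither a dimension-independent exponent nor a polynomial separation between $\Sigma_N$ and $\Sigma_M^h$ was known. Table 1 summarizes the results.

| Setting | Replacement for $N$ learnable frequencies |
|---|---|
| One variable, bounded band [9] | polynomial of degree $N^3$ |
| Polynomially bounded amplitudes (folklore) | $N$ grid frequencies suffice |
| Any convex body, any $d$ (Theorem 1) | $N^2$ grid frequencies suffice |
| Ball, $d\ge2$ (Theorem 2) | $N^2$ grid frequencies are necessary |
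| Cube, $d\ge 2$ (Theorem 2) | $N^{5/4}$ grid frequencies are necessary |

*Table 1. Worst-case costs, with logarithmic factors omitted.*

Section 2 proves the upper bound and Section 3 the lower bounds. Section 4 converts them into convergence rates for individual functions. Section 5 discusses their scope.

## 2. Sinusoidal Simulation Theorem

Let $\Omega\subset\mathbb R^d$ be a compact convex set with nonempty interior. We call $h>0$ *admissible* if $\Omega$ lies in an open axis-parallel cube of side $2\pi/h$. We write $\|\cdot\|_D$ for the norm of $L^2(D)$. Constants $c,C>0$ depend only on $d,\Omega,h$ and may change from line to line.

**Theorem 1.** *Let $h$ be admissible, let $\Lambda\subset\mathbb R^d$ have $N\ge2$ elements, and let $0<\epsilon<1/2$. There is a set $\Gamma\subset h\mathbb Z^d$ with*

$$
|\Gamma|\le CN^2\log^{9d+1}(N/\epsilon)
$$

*such that, for every sum $g$ with frequencies in $\Lambda$, some sum $\tilde g$ with frequencies in $\Gamma$ satisfies*

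$$
\sup_\Omega|g-\tilde g|\le\epsilon\|g\|_\Omega .
$$

The proof rewrites $g$, without large cancellations, as a superposition of damped waves $e_z$ with $z\in\mathbb C^d$. Such a wave costs about $1+|\operatorname{Im}z|$ grid frequencies, and we show that these costs add up to about $N^2$. Four lemmas are needed.

Write $z=\xi+i\eta$ and define

$$
H(\eta)=\max_{x\in\Omega}(-\eta\cdot x),\qquad s_z(x)=\eta\cdot x+H(\eta),\qquad E_z=e^{-H(\eta)}e_z .
$$

Then $|E_z|=e^{-s_z}\le1$ on $\Omega$, and $s_z$ vanishes at some $x_z\in\Omega$.

Put $U=\Omega/(d+1)$ and $V=\operatorname{span}\{e_\lambda:\lambda\in\Lambda\}$. Let $P$ be the orthogonal projection onto $V$ in $L^2(U)$, let $v_1,\dots,v_N$ be an orthonormal basis of $V$, and set

$$
K=\sum_j|v_j|^2,\quad Z(\eta)=\|e_z\|_U^2,\quad k_z=\frac{e_z}{\|e_z\|_U},\quad \ell(z)=\|Pk_z\|_U^2,\quad \mathcal B=\{z:\ell(z)\ge\tfrac14\}.
$$

Shrinking $U$ by the factor $1+|\eta|$ toward a point where $|e_z|$ is largest gives

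$$
c(1+|\eta|)^{-d}\le Z(\eta)e^{-2H(\eta)/(d+1)}\le C,\qquad |k_z|^2\le C(1+|\eta|)^d\ \text{ on }U. \tag{1}
$$

All spatial cutoffs in this section are compactly supported Gevrey functions, meaning that $|\partial^\alpha\omega|\le C^{1+|\alpha|}(\alpha!)^2$. Their Fourier transforms are $O(e^{-c\sqrt{|\xi|}})$. These bounds are preserved by products, including products with functions that are holomorphic and bounded on a fixed complex neighborhood of the support.

The first lemma is a trace version of the endpoint inequality for exponential sums. The exponential weight is borrowed from the scalar argument of Erdélyi [13].

**Lemma 1.** *Let $U_t$ be the set of points of $U$ within distance $t$ of $\partial U$. Then $\int_{U_t}K\le CN^2t$.*

*Proof.* Since $\int_UK=N$, we may assume $t\le c/N$. The boundary of $U$ is Lipschitz, so $U$ contains finitely many sets of the form

$$
\{y+(a(y)+s)u:\ y\in D,\ 0\le s\le s_0\},\qquad |u|=1,\quad D\subset u^\perp\text{ open},
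$$

whose portions $s\le Ct$ cover $U_t$. We work in one of them. The coordinates $(y,s)$ preserve measure.

The Turán-Nazarov inequality [14] states that a univariate sum $q$ with at most $N$ real frequencies satisfies

$$
\sup_I|q|\le(C|I|/|E|)^{N-1}\sup_E|q|
$$

for every interval $I$ and every measurable $E\subset I$ of positive measure. Combined with Chebyshev's inequality, it gives $|q(s)|^2\le(Cs/s_0)^{2N}\int_0^{s_0}|q|^2$ for $s\ge s_0$. Hence, for $b=CN$ with $C$ large,

$$
\|v\|_*^2:=\int_D\int_0^\infty|v|^2e^{-bs}\,ds\,dy\le2\|v\|_U^2\qquad(v\in V). \tag{2}
$$

Let $G(\tau)$ be the Gram matrix of the $e_\lambda$ for this weighted integral restricted to $s\ge\tau$. The frequencies are real, so translation in $s$ gives $G(\tau)=e^{-b\tau}W^*G(0)W$ with $W$ diagonal and unitary. Thus $\det G(\tau)=e^{-b\tau N}\det G(0)$. The eigenvalues $\mu_j\in[0,1)$ of $G(0)-G(\tau)$ relative to $G(0)$ therefore satisfy

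$$
\sum_j\mu_j\le-\sum_j\log(1-\mu_j)=b\tau N .
$$

Take $\tau=Ct\le1/b$. Removing the weight on $[0,\tau]$ increases this trace by a factor of at most $e$. By (2), computing it relative to $\|\cdot\|_U$ increases it by a factor of at most $2$. The resulting trace is the integral of $K$ over $\{s\le\tau\}$. ∎

The next lemma compares overlapping caps, as in the theory of Macbeath regions [15].

**Lemma 2.** *For every $z=\xi+i\eta$ there is a function $\psi_z$, supported in $U_{C/|\eta|}$ (in $U$ if $\eta=0$), with $\|\psi_z\|_U\le1$ and $\|\psi_z-k_z\|_U\le1/4$. If $L\ge1$ and $|\langle\psi_z,\psi_w\rangle|\ge e^{-L}$, then for $x\in\Omega$,*

$$
s_z(x)\le C(1+s_w(x)),\qquad |(w-\xi)\cdot(x-x_z)|\le CL^2(1+s_z(x)). \tag{3}
$$

*Proof.* By dilation it suffices to prove (3) on $U$, with $s_z$ and $x_z$ defined for $U$. Put $Q_z(a)=\{x\in U:s_z(x)\le a\}$. Convexity gives

$$
Q_z(ta)-x_z\subset t\,(Q_z(a)-x_z)\qquad(t\ge1). \tag{4}
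$$

In particular $|Q_z(t)|\le t^d|Q_z(1)|$. For a large constant $A$, the cap $Q_z=Q_z(A)$ therefore satisfies

$$
\|k_z\|_{U\setminus Q_z}\le\tfrac18,\qquad \int_Ue^{-2s_z}\asymp|Q_z|,\qquad Q_z\subset U_{A/|\eta|}.
$$

By John's theorem, there are coordinates $x=y_z+J_zy$ in which $Q_z$ lies between the unit ball $B$ and $dB$. In these coordinates choose a cutoff $0\le\omega_z\le1$ that vanishes within distance $a$ of the complement of the cap and equals $1$ beyond distance $3a$. Mollification provides such cutoffs with uniform Gevrey bounds. For a small constant $a$, the function $\psi_z=\omega_zk_z$ has the stated support and norm bounds.

Now let $w=\xi'+i\eta'$ satisfy the hypothesis. The two supports have a common point $x_*$. The affine function $s_w$ is nonnegative on $x_*+aJ_zB$ and is at most $A$ at its center. Hence $|J_z^T\eta'|\le A/a$, and $s_w\le C$ on $Q_z$. By (4), $\|J_w^{-1}J_z\|\le C$. The same statements hold with $z$ and $w$ exchanged, and also $|J_z^T\eta|\le C$.

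In the coordinates $y$, the inner product $\langle\psi_z,\psi_w\rangle$ is thus a Fourier transform, at frequency $J_z^T(\xi'-\xi)$, of a function supported in $dB$ with uniform Gevrey bounds. It follows that $|J_z^T(\xi'-\xi)|\le CL^2$.

We have shown that $s_z\le C$ on $Q_w$ and that $|(w-\xi)\cdot(x-x_z)|\le CL^2$ on $Q_z$. Applying (4) to these two caps yields (3). ∎

**Lemma 3.** *Every $z\in\mathcal B$ has $|\operatorname{Im}z|\le CN^2$, and $\mathcal B$ has volume at most $CN^C$. There is a finite set $\mathcal Z\subset\mathcal B$ with*

$$
\sum_{z\in\mathcal Z}(1+|\operatorname{Im}z|)\le CN^2\log N
$$

*such that every $w\in\mathcal B$ satisfies $|\langle\psi_z,\psi_w\rangle|>1/(64N)$ for some $z\in\mathcal Z$.*

*Proof.* For $z\in\mathcal B$ we have $\|P\psi_z\|_U\ge1/4$. Consider a family of points of $\mathcal B$ whose functions $\psi_z$ have pairwise inner products of modulus at most $1/(64N)$. Any $n\le64N$ of them have a Gram matrix of norm at most $2$, so

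$$
\frac n{16}\le\sum_z\sum_j|\langle v_j,\psi_z\rangle|^2\le2N .
$$

The family therefore has at most $32N$ members. Let $\mathcal Z$ be a maximal family of this kind. Maximality gives the last assertion.

The functions with $|\operatorname{Im}z|\ge y$ are supported in $U_{C/y}$. The same computation and Lemma 1 bound their number by $32\int_{U_{C/y}}K\le CN^2/y$. The $j$-th largest value of $|\operatorname{Im}z|$ is thus at most $CN^2/j$, which gives the bound on the sum. Applied to a one-point family, this argument gives $|\operatorname{Im}z|\le CN^2$ throughout $\mathcal B$.

Finally, Plancherel's theorem and (1) give

$$
\int_{\mathbb R^d}\ell(\xi+i\eta)\,d\xi=(2\pi)^d\int_UK|k_{i\eta}|^2\le CN(1+|\eta|)^d .
$$

Integrating over $|\eta|\le CN^2$ bounds the volume. ∎

The last lemma removes the cancellations. It uses a singular weight to force zeros, following Bombieri [16].

**Lemma 4.** *Every $g\in V$ belongs to the closed absolutely convex hull, in $L^2(\Omega)$, of the functions $CN^C\|g\|_\Omega E_w$ with $w\in\mathcal B$.*

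*Proof.* Let $u\in L^2(\Omega)$, and put

$$
F(z)=\int_\Omega ue_z,\qquad m=\sup_{w\in\mathcal B}\Big|\int_\Omega uE_w\Big|.
$$

By the Hahn-Banach theorem it suffices to prove $|\int_\Omega gu|\le CN^Cm\|g\|_\Omega$.

We use Hörmander's estimate [17, Lemma 4.4.1]. Suppose that $\Phi\in C^2(\mathbb C^d)$ has complex Hessian at least $\mu(z)I$, where $\mu$ is positive and continuous. For a $\bar\partial$-closed $(0,1)$-form $f\in L^2(e^{-\Phi})$, the equation $\bar\partial q=f$ then has a solution with

$$
\int|q|^2e^{-\Phi}\le2\int|f|^2e^{-\Phi}\mu^{-1},
$$

provided that the right side is finite.

For $t\ge0$ define

$$
\Phi_t=(d+1)\log Z+d\log(1-\ell+t)=\log Z+d\log\big(\|(I-P)e_z\|_U^2+t\|e_z\|_U^2\big).
$$

The last logarithm is plurisubharmonic, because its argument is the squared norm of a holomorphic Hilbert-valued map. The complex Hessian of $\log Z$ is the covariance matrix of the probability density $|k_z|^2$ on $U$. By (1), every one-dimensional marginal of this density is at most $C(1+|\eta|)^d$. For all $t>0$ we may therefore take $\mu=c(1+|\eta|)^{-2d}$.

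Let $0\le\chi\le1$ be a fixed smooth function of $\ell$, equal to $0$ for $\ell\le1/4$ and to $1$ for $\ell\ge1/2$. Since $U$ is bounded, $|\nabla\ell|\le C$, and so $|\nabla\chi|\le C$. On the support of $f=F\bar\partial\chi$, Lemma 3 and (1) give

$$
|F|\le me^{H},\qquad e^{-\Phi_t}\mu^{-1}\le CN^Ce^{-2H}.
$$

This support has volume at most $CN^C$. We solve $\bar\partial q=f$ and take a weak limit as $t\downarrow0$. Since $e^{-\Phi_t}$ increases to $e^{-\Phi_0}$, the limit satisfies

$$
\int|q|^2e^{-\Phi_0}\le CN^Cm^2 .
$$

Near $\lambda\in\Lambda$ we have $1-\ell(z)\le C|z-\lambda|^2$. There $q$ is holomorphic and $e^{-\Phi_0}\ge c|z-\lambda|^{-2d}$, which is not integrable. Hence $q(\lambda)=0$.

The entire function $\tilde F=\chi F-q$ thus agrees with $F$ on $\Lambda$. As $e^{-2H}\le Ce^{-\Phi_0}$, it satisfies $\int|\tilde F|^2e^{-2H}\le CN^Cm^2$. The mean value inequality on unit balls gives

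$$
|\tilde F(z)|\le CN^Cm\,e^{H(\eta)},\qquad\|\tilde F\|_{\mathbb R^d}\le CN^Cm .
$$

By the Paley-Wiener theorem, $\tilde F(z)=\int_\Omega\tilde ue_z$ with $\|\tilde u\|_\Omega\le CN^Cm$. Agreement on $\Lambda$ implies $\int_\Omega gu=\int_\Omega g\tilde u$, and the Cauchy-Schwarz inequality finishes the proof. ∎

*Proof of Theorem 1.* Put $L=\log(N/\epsilon)$. After decreasing $\epsilon$ by a constant factor, we may assume that $L$ is large and $e^{-L}\le1/(64N)$. For $z=\xi+i\eta\in\mathcal Z$, let $\Gamma_z$ consist of the points of $h\mathbb Z^d$ within distance $L^9$ of the segment $\xi+[-L^9,L^9]\eta$. Then $|\Gamma_z|\le C(1+|\eta|)L^{9d}$. By Lemma 3, $\Gamma=\bigcup_z\Gamma_z$ has the required size.

Fix a constant $C_*$. We claim that every $E_w$ with $w\in\mathcal B$ is uniformly within $Ce^{-C_*L}$, on $\Omega$, of a sum with frequencies in $\Gamma$. Choose $z\in\mathcal Z$ for which (3) holds, and write

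$$
E_w(x)=E_w(x_z)\,e^{i\xi\cdot(x-x_z)}\exp\big(i(w-\xi)\cdot(x-x_z)\big).
$$

Let $0\le\beta\le1$ be a cutoff equal to $1$ on $[-1,1]$ and supported in $[-2,2]$. For a suitable $R=CL$, the first inequality of (3) gives $|E_w|\le e^{-C_*L}$ at the points of $\Omega$ where $s_z\ge R$. Where $s_z\le2R$, the second inequality bounds the last exponent by $CL^3$. A Taylor polynomial $p(x)$ of degree $O(L^3)$ approximates that exponential there within $e^{-C_*L}$. It therefore suffices to approximate

$$
e_\xi(x)\,\beta(s_z(x)/R)\,p(x). \tag{5}
$$

Inequality (3) also gives $|w-\xi|\le CL^2N^2$. Hence $|p|\le e^{CL^4}$ on any fixed bounded subset of $\mathbb C^d$.

Expand $\beta$ as a Fourier integral and discard the frequencies beyond $L^9$. Up to an error $\exp(CL^4-cL^{9/2})$, this expresses (5) as a superposition, of bounded total mass, of functions $pe_\zeta$ with $\zeta$ on the segment defining $\Gamma_z$.

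Multiply $pe_\zeta$ by a fixed cutoff that equals $1$ on $\Omega$ and is supported in a period cube. Its Fourier coefficient at $\gamma\in h\mathbb Z^d$ is at most $\exp(CL^4-c\sqrt{|\gamma-\zeta|})$. Discarding the terms with $|\gamma-\zeta|>L^9$ causes another error $\exp(CL^4-cL^{9/2})$. This proves the claim.

The functions within a given uniform distance of a finite-dimensional subspace form an absolutely convex set that is closed in $L^2(\Omega)$. Lemma 4 now gives an error of at most $CN^Ce^{-C_*L}\|g\|_\Omega$, where the power of $N$ does not depend on $C_*$. Taking $C_*$, and then $L$, large enough proves Theorem 1. ∎

## 3. Sinusoidal Separation Theorem for Multivariable Functions

We now show that the square in Theorem 1 is necessary. The Fourier series below may have any period, any choice of terms and any amplitudes.

**Theorem 2.** *Let $d\ge2$. Put $p=2$ if $\Omega$ is the unit ball, and $p=5/4$ if $\Omega=[0,1]^d$. There are functions $g_N\in\Sigma_N$ with $\|g_N\|_\Omega=1$ such that, for every $h>0$ and all $N\ge N_0(d,h)$,*

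$$
\|g_N-g\|_\Omega\ge\frac16\qquad\text{whenever } g\in\Sigma_M^h\text{ and } M\le\frac{N^p}{\log^{72}N}.
$$

The function $g_N$ will be close to a strongly damped wave. We construct a filter that almost annihilates a given short Fourier sum but almost preserves that wave. This requires a bound on the amplitudes of the sum, which we obtain from the arithmetic of the grid.

For $0<\delta<1/2$, call $X\subset\mathbb Z^2$ *$\delta$-thin* in a closed disc of radius $r$ if the disc contains at most $\delta^6r^2$ points of $X$, and at most $\delta r$ of them are collinear. The count of lattice points in the next proof is of Jarník's type [18].

**Lemma 5.** *Let $X\subset\mathbb Z^2$ be nonempty, contained in the disc $|\gamma|\le r$, and $\delta$-thin there. Every function on $X$ is interpolated by a polynomial of degree at most $D=\lceil C\delta r\rceil$, where $C$ is absolute.*

*Proof.* Counting dimensions gives a nonzero squarefree real polynomial $F$ that vanishes on $X$ and has degree at most $2\delta^3r$. Let $F_i$ be a factor that is irreducible over $\mathbb R$, let $k$ be its degree, and put $X_i=X\cap\{F_i=0\}$. We claim that

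$$
|X_i|\le Ck\delta r. \tag{6}
$$

For $k=1$ this is the hypothesis. For $k\ge2$ the curve $\{F_i=0\}$ contains no line. Cover the disc by a grid of squares of side $1/\delta$. Each of the $O(\delta r)$ grid lines meets the curve at most $k$ times, and the curve has $O(k^2)$ connected components. It therefore meets $O(k\delta r+k^2)$ squares. This bounds the number of points of $X_i$ that are alone in their square.

Every other point $\gamma\in X_i$ satisfies $F_i(\gamma)=F_i(\gamma+v)=0$ for one of $O(\delta^{-2})$ nonzero integer vectors $v$. The two polynomials $F_i$ and $F_i(\cdot+v)$ are coprime. Otherwise they would be proportional, and the curve would contain $\gamma+\mathbb Zv$ and hence a line. By Bézout's theorem there are $O(k^2\delta^{-2})$ such points. Since $k\le2\delta^3r$, we obtain (6).

For $D'\ge k$, the polynomials of degree at most $D'$ modulo $F_i$ form a space of dimension at least $kD'/2$. By (6), some $G_i$ of degree $O(\delta r)$ vanishes on $X_i$ and is not divisible by $F_i$. Then $G=\sum_iG_iF/F_i$ vanishes on $X$ and is coprime to $F$.

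Finally, every function on the common zeros of two coprime polynomials in two variables is interpolated in degree at most $\deg F+\deg G$. This is the classical interpolation property of plane complete intersections [19]. ∎

Integrality makes this interpolation quantitative. As in the method of Bombieri and Pila [20], the starting point is that a nonzero integer determinant has modulus at least one.

**Lemma 6.** *In the setting of Lemma 5, all complex numbers $(c_\gamma)_{\gamma\in X}$ satisfy*

$$
\max_\gamma|c_\gamma|\le\exp(C\delta r\log^2r)\max_{|\alpha|\le2D}\Big|\sum_{\gamma\in X}c_\gamma\gamma^\alpha\Big| .
$$

*Proof.* For $Y\subset X$, let $A_Y=(\gamma^\alpha)_{\gamma\in Y,\,|\alpha|\le D}$. Choose $a=CD\log r\ge1$ so that $e^a$ bounds both its norm and its number of columns. By Lemma 5, this integer matrix has full row rank, so $\det(A_YA_Y^T)\ge1$. At most $|Y|/10$ of its singular values can therefore be smaller than $e^{-9a}$.

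Normalize $\max|c_\gamma|=1$ and put $Y_j=\{\gamma:|c_\gamma|\ge e^{-30aj}\}$. Since $1\le|Y_j|\le r^2$, some $0\le j\le C\log r$ satisfies $|Y_j|\ge0.9|Y_{j+1}|$. Take $Y=Y_{j+1}$.

Let $\mathcal G\subset\mathbb C^Y$ be spanned by the left singular vectors of $A_Y$ with singular values at least $e^{-9a}$. This space is closed under conjugation. Consider three conditions on a vector $u$:

- $u\in\mathcal G$;
- the pointwise product $cu$ belongs to $\mathcal G$;
- $u$ is supported in $Y_j$.

Each has codimension at most $|Y|/10$, so some unit vector satisfies all three. The vectors $u$ and $\overline{cu}$ have preimages under $A_Y$ whose norms are larger by a factor of at most $e^{9a}$. Testing on these preimages gives

$$
\|A_Y^T\operatorname{diag}(c)A_Y\|\ge e^{-18a}\|cu\|\ge e^{-18a-30aj}.
$$

Including the points of $X\setminus Y$ changes this matrix by at most $e^{2a-30a(j+1)}$ in norm. Hence $\|A_X^T\operatorname{diag}(c)A_X\|\ge e^{-Ca\log r}$. This matrix has order at most $e^a$, and its entries are the moments in the statement. ∎

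From now on $L$ is large and $\delta=L^{-4}$.

**Lemma 7.** *Let $g=\sum_{\gamma\in\Gamma}c_\gamma e_\gamma$, where $\Gamma\subset\mathbb Z^2$ and $|\Gamma|\le e^L$. Suppose that $\rho:\Gamma\to[L^5,e^L]$ is $1$-Lipschitz, and that $\Gamma$ is $\delta$-thin in the disc of radius $\rho(\gamma)$ about each $\gamma\in\Gamma$. If $\Delta$ is a disc of radius $a$ and $L\ge L_0(a)$, then*

$$
|c_\gamma|\le2e^{\rho(\gamma)/2}\|g\|_\Delta\qquad(\gamma\in\Gamma).
$$

*Proof.* Constants here may depend on $a$. Translation preserves $|c_\gamma|$, so we center $\Delta$ at the origin. With $\operatorname{sinc}t=(\sin t)/t$ and $n_0=\lceil e^L\rceil$, put

$$
\Theta(\xi)=\prod_{i=1}^2\prod_{n=1}^{n_0}\operatorname{sinc}^2\Big(\frac{a\xi_i}{8nL}\Big).
$$

This is the Fourier transform of a probability density supported in $\Delta$.

Fix $\gamma_0\in\Gamma$, put $r=\rho(\gamma_0)$, and let $D$ be as in Lemma 5. Regard $\Theta$ as two copies of a product of sinc functions, and use the larger coordinate of $\xi$. In one copy, bound the first $2D+2$ factors by $|\operatorname{sinc}t|\le\min(1,1/|t|)$. In the other, bound by $1/e$ every factor whose argument has modulus at least $e$. This gives

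$$
(1+|\xi|)^{2D+2}|\Theta(\xi)|\le e^{CDL}\exp\big(-\min(c|\xi|/L,\,n_0)\big). \tag{7}
$$

For $|\alpha|\le2D$, the function $\xi^\alpha\Theta(\xi)$ is thus the transform of a function supported in $\Delta$ with $L^2$ norm at most $e^{CDL}$. Consequently,

$$
\Big|\sum_{\gamma\in\Gamma}c_\gamma\Theta(\gamma-\gamma_0)(\gamma-\gamma_0)^\alpha\Big|\le e^{CDL}\|g\|_\Delta .
$$

We apply Lemma 6 to the numbers $c_\gamma\Theta(\gamma-\gamma_0)$ with $|\gamma-\gamma_0|\le r$, and estimate the other terms by (7). For those terms, the assumptions on $\rho$ give $\rho(\gamma)+r\le\min(3|\gamma-\gamma_0|,2n_0)$. With $\kappa=C/L^2$, we obtain

$$
|c_{\gamma_0}|e^{-\kappa r}\le\|g\|_\Delta+\sum_{\gamma\in\Gamma}|c_\gamma|e^{-c(\rho(\gamma)+r)/L}.
$$

Let $m=\max_\gamma|c_\gamma|e^{-\kappa\rho(\gamma)}$. For large $L$ we have $\kappa\le c/L\le1/2$, and hence $m\le\|g\|_\Delta+e^{L-cL^4}m$. Thus $m\le2\|g\|_\Delta$. ∎

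A *filter of length $\tau$* is a function $S(t)=\langle\nu(s),e^{its}\rangle$, where $\nu$ is a distribution supported in $[0,\tau]$, such that $|S|\le1$ on $\mathbb R$. Its *loss at height $y>0$* is $-\log|S(iy)|$. Lengths and losses add under multiplication. The next lemma is an elementary relative of the Beurling-Malliavin multiplier theorem [21].

**Lemma 8.** *There is an absolute constant $C_1$ with the following property. For every finite $Y\subset\mathbb R$, integer $r\ge1$ and $\tau>0$, there is a filter $S$ of length $\tau$ such that:*

1. *$|S|\le e^{-r}$ on $Y$;*
2. *$S(t)=0$ if $t\in Y$ and at most $r$ points of $Y$ lie within distance $C_1r/\tau$ of $t$;*
3. *the loss at every height $y$ is at most $Cr|Y|/(\tau y)$.*

*Proof.* First let $Y'$ be a finite $C_0$-separated set, where $C_0$ is a large integer. Put $b(t)=\operatorname{sinc}^2(t/4)$. Diagonal dominance gives coefficients $a_s$ close to $1$ for which $q(t)=\sum_{s\in Y'}a_sb(t-s)$ equals $1$ on $Y'$.

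Since $b$ and $b''$ are $O(t^{-2})$, a large $C_0$ ensures that $0\le q\le2$, that $q''\le-c$ within distance $1$ of $Y'$, and that $q\le1-c$ elsewhere. Within distance $1$ of each point of $Y'$, the set $\{|1-q|<\epsilon\}$ has length $O(\sqrt\epsilon)$. Elsewhere, $-\log|1-q|\le Cq$. Therefore

$$
\int_{\mathbb R}-\log|1-q|\le C|Y'| .
$$

The Fejér-Riesz-Akhiezer theorem [22, §7.5] says that a nonzero entire function of exponential type at most $1$, bounded and nonnegative on $\mathbb R$, equals $|Q|^2$ there. Here $Q$ is entire of type at most $1/2$ and has no zeros in the open upper half-plane.

Apply this to $(1-q)^2$. The inner factor of $e^{it/2}Q(t)$ in the upper half-plane is an exponential. Removing it gives an outer filter of length $1$ with modulus $|1-q|$ on $\mathbb R$. This filter vanishes on $Y'$, and Poisson's formula bounds its loss by $C|Y'|/y$.

Next let $Y'$ be $R$-separated. Split it into $3C_0$ sets that are $3C_0R$-separated, and rescale the preceding construction to length $1/(3R)$ for each. By Bernstein's inequality, each of these filters has derivative at most $1/(3R)$ in modulus on $\mathbb R$. Their product has length $C_0/R$, vanishes on $Y'$, and has modulus at most $1/3$ within distance $R$ of $Y'$. Its loss is at most $CR|Y'|/y$.

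Finally take $C_1=C_0$ and $R=C_0r/\tau$. In each of $r$ rounds, remove a maximal $R$-separated subset from what remains of $Y$. Let $S$ be the product of the corresponding filters. A point that is never removed lies within distance $R$ of a newly removed point in every round, which proves (1) and (2). The removed sets are disjoint, which proves (3). ∎

Put $\theta=(1,\sqrt2)/\sqrt3$, extended by zeros when $d>2$.

**Lemma 9.** *Fix $h>0$ and let $T\ge T_0(h)$. Consider either of the following cases.*

*(a) $\Delta\subset\mathbb R^2$ is a disc with radius in $[1/4,1]$, $f_T=e^{-T\theta\cdot x}$, and $M\le T/\log^{69}T$.*

*(b) $\Delta=[0,1]^2$, $f_T=e^{-Tx_1-\sqrt T x_2}$, and $M\le T^{5/8}/\log^{16}T$.*

*Then $\|f_T-g\|_\Delta\ge\frac14\|f_T\|_\Delta$ for every $g\in\Sigma_M^h$.*

*Proof.* Put $L=\log T$. Rescale $x$ so that $g$ has its frequencies in a set $\Gamma\subset\mathbb Z^2$ with $|\Gamma|\le M$, and write $f_T=e^{-\eta\cdot x}$. We may assume $\|g\|_\Delta\le2\|f_T\|_\Delta$.

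A filter $S$ acts in a unit direction $u$ by $\phi\mapsto\langle\nu(s),\phi(\cdot+su)\rangle$. This operator multiplies $e_z$ by $S(u\cdot z)$, is a contraction on $L^2(\mathbb R^2)$, and uses only shifts in $[0,\tau]u$.

We shall construct a convex set $\Delta'$ containing a disc of fixed radius, a function $\rho$, and two products $\mathcal S_1,\mathcal S_2$ of such operators in directions with $u\cdot\eta>0$. They will have three properties:

1. Adding all the shift segments to $\Delta'$ gives a subset of $\Delta$, and $\|f_T\|_{\Delta'}\ge\frac13\|f_T\|_\Delta$.
2. Lemma 7 applies to $\mathcal S_1g$ and $\rho$, and $\mathcal S_2$ multiplies each $e_\gamma$, $\gamma\in\Gamma$, by a number of modulus at most $e^{-\rho(\gamma)}$.
3. The losses at the heights $u\cdot\eta$ sum to $o(1)$ as $T\to\infty$.

These properties suffice. By (1), both $\mathcal S_1$ and $\mathcal S_2\mathcal S_1$ are contractions from $L^2(\Delta)$ to $L^2(\Delta')$. By (2),

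$$
\sup|\mathcal S_2\mathcal S_1g|\le2Me^{-L^5/2}\|g\|_\Delta=o(1)\|f_T\|_\Delta .
$$

Together with (3), this gives the required bound:

$$
\frac{1-o(1)}3\|f_T\|_\Delta\le\|\mathcal S_2\mathcal S_1f_T\|_{\Delta'}\le\|f_T-g\|_\Delta+o(1)\|f_T\|_\Delta .
$$

Let $\mathcal U$ consist of the directions $v/|v|$, one from each opposite pair, with $v\in\mathbb Z^2$ primitive and $|v|\le4/\delta$. Then $|\mathcal U|\le C\delta^{-2}$. For $u\in\mathcal U$, distinct values of $u\cdot\gamma$ differ by at least $\delta/4$. A line with any other normal direction has at most $1+\delta r/2\le\delta r$ lattice points in a disc of radius $r\ge L^5$. Only normals in $\mathcal U$ can therefore violate the collinearity condition.

**Case (a).** Translate $\Delta$ so that $0$ is a boundary point with inward normal $\theta$. Put $\Delta'=\Delta/2$. A change of variables gives $\|f_T\|_{\Delta'}\ge\frac12\|f_T\|_\Delta$.

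Since $|v_1^2-2v_2^2|\ge1$ for nonzero integer $v$, we can orient each $u\in\mathcal U$ so that $u\cdot\theta\ge c\delta^2$. Then $u\cdot\eta\ge c\delta^2T$ and $[0,c\delta^2]u\subset\Delta$.

For $I\subset\mathbb R$, let $\mu_u(I)$ be the number of $\gamma\in\Gamma$ with $u\cdot\gamma\in I$. Let $\mathcal I_u$ be the family of maximal dyadic intervals with $\mu_u(I)\ge\delta^7|I|^2$. These intervals are disjoint and cover $u\cdot\Gamma$. They satisfy

$$
L^5\le|I|\le T,\qquad \mu_u(I)\le4\delta^7|I|^2,\qquad\sum_{I\in\mathcal I_u}|I|^2\le\delta^{-7}M. \tag{8}
$$

Define the $1$-Lipschitz function

$$
\rho(\gamma)=\max_{u\in\mathcal U,\ I\in\mathcal I_u}\big(|I|-\operatorname{dist}(u\cdot\gamma,I)\big).
$$

Call a value $t\in I\in\mathcal I_u$ *rich* if $\mu_u(\{t\})>\delta|I|/2$. By (8), $I$ contains at most $8\delta^6|I|$ rich values.

For each $u$ and each length $r$ occurring in $\mathcal I_u$, apply Lemma 8 twice, with this $r$ and with $\tau=\delta^5$.

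- For $\mathcal S_1$, let $Y$ be the set of rich values in the intervals of length $r$. At most $C\delta r\le r$ of them lie within distance $C_1r/\tau$ of any point, so the filter vanishes on $Y$.
- For $\mathcal S_2$, let $Y$ be the set of values of $u\cdot\Gamma$ within distance $r$ of those intervals. By the definition of $\rho$, this gives the bound $e^{-\rho(\gamma)}$ in (2).

We check thinness for the frequencies of $\mathcal S_1g$. Fix $\gamma$ and put $R=\rho(\gamma)$. If $\gamma'\in\Gamma$, $|\gamma'-\gamma|\le R$ and $u\cdot\gamma'\in I\in\mathcal I_u$, then $|I|\le\rho(\gamma')\le2R$. For fixed $u$, all such intervals lie in one interval of length $6R$. By (8), the disc contains at most $48\delta^7R^2\le\delta^6R^2$ frequencies. Rich values have been removed, so a line with normal $u$ contains at most $\delta|I|/2\le\delta R$ surviving frequencies of the disc. This proves (2).

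There are $O(L\delta^{-2})$ filters, each of length $\delta^5$. By convexity their shifts add up to a subset of $CL\delta\,\Delta\subset\Delta/2$, which proves (1).

If $\mathcal I_u$ has $n$ intervals of length $r$, both sets $Y$ have at most $Cnr/\delta$ elements. Each of the two losses is then at most $Cnr^2/(\delta^8T)$. Summing over $r$ by (8), and then over $u$, gives $CM/(\delta^{17}T)\le C/L$. This proves (3).

**Case (b).** Now $\Delta=[0,h]^2$, $\eta=(T,\sqrt T)/h$ and $M\le\delta^4T^{5/8}$. Put

$$
\Delta'=[0,h/2]\times[hT^{-1/2},h/2],\qquad m=\lceil\delta^3T^{1/4}\rceil,\qquad\rho\equiv r=\lceil T^{3/8}\rceil .
$$

Then $\|f_T\|_{\Delta'}=(e^{-1}-o(1))\|f_T\|_\Delta$. Orient $\mathcal U$ so that either $u=(0,1)$ or $u_1\ge\delta/4$.

For each $u$, apply Lemma 8 with parameter $m$ to annihilate the $m$ most frequent values of $u\cdot\gamma$, or all values if there are fewer. Use length $\tau=h/4$ for $u=(0,1)$ and $\tau=c\delta^2hT^{-1/2}$ otherwise. Let $\mathcal S_1$ be the product.

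In every direction $\tau\,u\cdot\eta\ge c\delta^3\sqrt T$, so the total loss is $O(\delta^{-5}m^2/\sqrt T)=O(\delta)$. Every surviving value is taken at most $M/m\le\delta r$ times. Since also $M\le\delta^6r^2$, the surviving frequencies are $\delta$-thin in every disc of radius $r$.

For $\mathcal S_2$, apply Lemma 8 in the direction $(1,0)$ to all first coordinates of $\Gamma$, with parameter $r$ and length $h/4$. Its loss is $O(rM/T)=O(\delta^4)$. This proves (2) and (3).

No shift decreases $x_1$. For small $c$, the short shifts have total length at most $hT^{-1/2}$. Hence (1) holds as well. ∎

*Proof of Theorem 2.* We first pass to $d$ dimensions. Fixing $x_3,\dots,x_d$ turns an element of $\Sigma_M^h$ into a planar sum of the same kind. On the cube, Lemma 9(b) applies to every slice. On a ball $\Omega'$ of radius $1/2$ or $1$, the slices of radius at least $1/4$ carry all but $o(1)$ of the squared norm of $e^{-T\theta\cdot x}$. Integrating Lemma 9(a) gives

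$$
\|e^{-T\theta\cdot x}-g\|_{\Omega'}\ge\tfrac15\|e^{-T\theta\cdot x}\|_{\Omega'}\qquad\big(g\in\Sigma_M^h,\ M\le T/\log^{69}T\big). \tag{9}
$$

Up to a constant factor, both targets have the form $e^{-Ts}$, where $s$ is affine in $x$ with values in $[0,2]$. Their norms are at least $cT^{-C}$.

For $0\le t\le T$ and $a>0$, the $n$-th Chebyshev coefficient of $e^{-ts}$ on $[0,2]$ has modulus at most $2\exp(T(\cosh a-1)-na)$. Taking $a=(\log T)/\sqrt T$ gives

$$
\inf_{\deg q<N}\ \sup_{0\le s\le2}|e^{-ts}-q(s)|\le e^{-c\log^2T}\qquad\big(0\le t\le T,\ N=3\sqrt T\log T\big). \tag{10}
$$

Each such $q(s)$ is a uniform limit of elements of $\Sigma_N$: replace $s$ by $(e^{i\epsilon s}-1)/(i\epsilon)$ and let $\epsilon\to0$.

Given a large $N$, define $T\asymp N^2/\log^2N$ by the relation in (10). We obtain an element of $\Sigma_N$, independent of $h$, within relative error $o(1)$ of the target. Its normalization is the required $g_N$. ∎

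## 4. Rate Analysis

The two theorems determine how the convergence rates of a single function can differ. For $f\in L^2(\Omega)$, let $\sigma_N(f)$ and $\sigma_N^h(f)$ be its distances to $\Sigma_N$ and $\Sigma_N^h$. Define the orders of convergence

$$
\alpha(f)=\sup\{a:\sigma_N(f)=O(N^{-a})\},\qquad\alpha_h(f)=\sup\{a:\sigma_N^h(f)=O(N^{-a})\}.
$$

**Theorem 3.** *The following hold for every admissible $h$.*

*(a) On any convex body, every $f\in L^2(\Omega)$ satisfies*

$$
\alpha_h(f)\le\alpha(f)\le2\alpha_h(f).
$$

*(b) On the unit ball with $d\ge2$, the function $f(x)=\sqrt{1+\theta\cdot x}$ satisfies*

$$
\alpha(f)=\frac{d+3}2,\qquad\alpha_h(f)=\frac{d+3}4 .
$$

*(c) On the unit cube with $d\ge2$, some $f$ independent of $h$ satisfies $\alpha(f)\ge1$ and $\alpha_h(f)\le4/5$.*

*Proof.* (a) The first inequality follows from $\Sigma_N^h\subset\Sigma_N$. For the second, apply Theorem 1 to the orthogonal projection of $f$ onto the span of any $N$ exponentials. This gives

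$$
\sigma_M^h(f)\le\sigma_N(f)+C\epsilon\|f\|_\Omega\qquad\text{for }M\ge CN^2\log^{9d+1}(N/\epsilon).
$$

Now take $\epsilon$ to be a large negative power of $N$.

(b) Put $s=1+\theta\cdot x$. Slicing the ball perpendicular to $\theta$ gives $\|e^{-ts}\|_\Omega\asymp t^{-(d+1)/4}$ for $t\ge1$. We use

$$
\sqrt s=\frac1{2\sqrt\pi}\int_0^\infty(1-e^{-ts})\,t^{-3/2}\,dt .
$$

The part $t\le1$ is entire in $s$, so polynomials approximate it exponentially fast. For $1\le t\le T$ we use (10). For $t>T$ we drop $e^{-ts}$, at a total cost $O(T^{-(d+3)/4})$. Since $T\asymp N^2/\log^2N$, we obtain $\alpha(f)\ge(d+3)/2$.

For the Fourier lower bound, take the $m$-th forward difference of $\sqrt{s+m}$ with step $m^{-2}$. After normalization, the mean value theorem gives

$$
\phi(s)=\sum_{j=0}^mb_j\sqrt{s+t_j}=\Big(1+\frac{s+\vartheta(s)}m\Big)^{1/2-m},
$$

where $t_j=m+j/m^2$ and $0\le\vartheta\le1/m$. By dominated convergence, $\phi\to e^{-s}$ in $L^2((0,\infty),s^{(d-1)/2}ds)$ as $m\to\infty$.

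Let $\Omega'$ be the ball of radius $1/2$ centered at $-\theta/2$. Again $\|e^{-Ts}\|_{\Omega'}\asymp T^{-(d+1)/4}$. We can therefore fix $m$ so that, for all large $T$,

$$
\|\phi(Ts)-e^{-Ts}\|_{\Omega'}\le\tfrac1{10}\|e^{-Ts}\|_{\Omega'} .
$$

If $g\in\Sigma_M^h$, then $\sqrt T\sum_jb_jg(x+t_j\theta/T)$ also belongs to $\Sigma_M^h$. On $\Omega'$ it approximates $\phi(Ts)$ within $C\sqrt T\|f-g\|_\Omega$. Taking $T=M\log^{70}M$ in (9) gives

$$
\|f-g\|_\Omega\ge cT^{-(d+3)/4}.
$$

Thus $\alpha_h(f)\le(d+3)/4$. Part (a) forces equality in both estimates.

(c) Choose integers $N_{j+1}\ge e^{N_j}$, with $N_1$ large, and put $f=\sum_jN_j^{-1}g_{N_j}$. Truncating the series gives $\sigma_N(f)=O(1/N)$.

The terms before the $j$-th use $O(\log N_j)$ frequencies. By Theorem 1, they can be approximated within $N_j^{-2}$ using $O(\log^CN_j)$ grid frequencies. The later terms have total norm $o(1/N_j)$. Theorem 2 therefore gives $\sigma_M^h(f)\ge c/N_j$ for $M=\lfloor\frac12N_j^{5/4}/\log^{72}N_j\rfloor$ and large $j$. Hence $\alpha_h(f)\le4/5$. ∎

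## 5. Discussion

The separating functions of Theorem 2 depend on a single linear form and use arbitrarily small frequencies. Their real parts are therefore limits of the two-layer networks of [1] with one hidden node, prescribed phases and $O(N)$ frequencies in $[0,2\pi]$. Even this small part of the architecture can have a polynomial advantage over Fourier series, and neither a longer period nor a better choice of terms removes it.

The advantage requires large amplitudes. If $\sum|c_k|\le N^C\|g\|_\Omega$, the cutoff argument in the proof of Theorem 1 replaces each frequency by polylogarithmically many grid points. The extremal functions instead use cancellation to create a boundary layer of width about $N^{-2}$ in an irrational direction. Lemma 9 shows that a grid needs almost $T$ terms for such a layer of width $1/T$, even when it is allowed equally large amplitudes.

Some questions are not settled here. On the axis-parallel cube we place the optimal exponent between $5/4$ and $2$ but do not determine it. The powers of the logarithm have not been optimized, and the constants depend on the dimension. Theorem 1 concerns sums of sinusoids, so it does not limit networks with nonlinear inner functions. All the results concern best approximation and do not assert that training finds it.

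## 6. Conclusion

For sums of sinusoids on convex bodies of dimension at least two, $N$ learnable frequencies are worth $N^2$ Fourier terms in the worst case, up to logarithmic factors. Learning the frequencies can double the order of convergence, as it does for $\sqrt{1+\theta\cdot x}$ on the ball, and it can never do more.
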